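# A Pythagorean Projection Theorem for Weak Gromov–Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycentric weak inner-product Gromov–Wasserstein (wIGW) matches source inner products with inner products of conditional target means. Mroueh proved that it equals the IGW distance from the source to the laws below the target in convex order. We add a sharp remainder to this theorem. For every $\eta\preceq_{\rm cx}\nu$ and every coupling $\gamma$ of $\mu$ and $\eta$,

$$\iint\big(\langle x,x'\rangle-\langle z,z'\rangle\big)^2d\gamma\,d\gamma\ \ge\ \mathrm{wIGW}^2(\mu,\nu)+\int|z-T(x)|_\eta^2\,d\gamma$$

for some map $T$ that is 1-Lipschitz between the second moment seminorms of $\mu$ and $\eta$. Both constants are optimal, and $\mu$ needs no regularity. Optimal couplings to a projection are therefore contractions, and nearly optimal ones are close to contractions, although the problem is nonconvex. We prove the identity and the remainder for arbitrary symmetric square-integrable relations, including kernels, metrics, and graphs. Among relations between conditional laws on a finite set, exactly the bi-affine ones satisfy the identity. We also remove the ridge from the duality theory of wIGW and give a global approximation scheme in arbitrary dimension.

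## 1 Introduction

Gromov–Wasserstein (GW) aligns two probability spaces by matching the relations among their points [2]. For $\mu\in\mathcal P_2(\mathbb R^{d_x})$ and $\eta\in\mathcal P_2(\mathbb R^{d_y})$, its inner-product version $\mathrm{IGW}^2(\mu,\eta)$ is the minimum of

$$\mathcal J(\gamma):=\iint\big(\langle x,x'\rangle-\langle z,z'\rangle\big)^2d\gamma(x,z)\,d\gamma(x',z')$$

over the set $\Pi(\mu,\eta)$ of couplings. For a map $m$, we abbreviate $\mathcal J((\mathrm{id},m)_\#\mu)$ to $\mathcal J(m)$. Given $\pi(dx,dy)=\mu(dx)\pi_x(dy)$, let $m_\pi(x)=\int y\,\pi_x(dy)$. Mroueh introduced the weak discrepancy below and proved the projection theorem [1, Theorems 6.1 and 6.4]

$$\mathrm{wIGW}^2(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\mathcal J(m_\pi)=\min_{\eta\preceq_{\rm cx}\nu}\mathrm{IGW}^2(\mu,\eta).\tag{1}$$

Here $\preceq_{\rm cx}$ is convex order. By Strassen's theorem [3], $\eta\preceq_{\rm cx}\nu$ exactly when some coupling $(Z,Y)$ of these laws has $\mathbb E[Y\mid Z]=Z$.

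**From an identity to a remainder.** The substance of (1) is the bound $\mathcal J(\gamma)\ge\mathrm{wIGW}^2(\mu,\nu)$ for $\eta\preceq_{\rm cx}\nu$ and $\gamma\in\Pi(\mu,\eta)$. This bound gives no regularity of optimizers and no information on couplings that are almost optimal. For a law $\rho$, set

$$S_\rho:=\int zz^\top d\rho(z),\qquad |z|_\rho^2:=z^\top S_\rho z.$$

We show that each such $\gamma$ has a map $T$ satisfying

$$|T(x)-T(x')|_\eta\le|x-x'|_\mu,\qquad \mathcal J(\gamma)\ge\mathrm{wIGW}^2(\mu,\nu)+\int|z-T(x)|_\eta^2\,d\gamma.\tag{2}$$

A second inequality replaces $\gamma$ by a feasible contraction whose saving in cost controls its distance from $\gamma$.

Remainders of this kind are automatic for projections onto convex subsets of a Hilbert space. The set of feasible Gram kernels is generally nonconvex: for $d_y=1$, all its elements have rank at most one. We instead average a kernel in one variable, which is a convex operation, and symmetrize the resulting direction. We then apply this descent direction at a minimizer of the cost minus the remainder.

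**General relations.** The argument needs neither finite dimension nor positive definiteness, so we carry it out for symmetric $L^2$ relations. This covers the kernel relation $D_k^{\rm ip}$, one of four relations whose projection theory is left open in [1, Remark E.1]. For the other three we give counterexamples.

**Duality and computation.** The dual formulas of [1] require compact supports or a ridge penalty, and its convergence theorem requires a large ridge. We obtain an attained dual under second moments alone. We also give an approximation guarantee for every ridge, including zero.

**Relation to prior work.** For quadratic weak transport, Gozlan and Juillet showed that the optimal mean map is a 1-Lipschitz gradient of a convex function [4]; see also [5, 6]. Lemma 2.1 is their theorem in Hilbert space. Equality of forward and backward Wasserstein projection costs is due to Alfonsi, Corbetta, and Jourdain [7]. The stability results [8, 9] use the convexity that is missing here.

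Ordinary IGW has an optimal map under assumptions that include a source density [10]. Murray and Pickarski obtain deterministic optimizers when the target law is unconstrained [11]. We use the measure networks of [12], and our order on them is a coupling form of the structuredness order on graphons [13].

Lemma 4.2 is a vector-valued relative of the complete contraction property of Bénilan and Crandall [14]; see [15] for related links between proximal maps and convex order. The convexity of a squared norm minus a squared distance, used in Appendix B.4, goes back to Asplund [16].

| Question | Mroueh [1] | This paper |
|---|---|---|
| Relations in the projection theorem | Euclidean inner products | All symmetric $L^2$ relations |
| Optimal couplings to a projection | One is induced by an $L^2$ map | All are contractions |
| Suboptimal couplings | No remainder | Sharp quadratic remainder |
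| Dual formula | Compact supports or ridge | Second moments, with attainment |

*Table 1: Comparison with the closest earlier results.*

**Contributions.**

- We prove a Pythagorean inequality with optimal constant for weak GW (Theorem 4.4), which gives (2).
- We extend (1) to general relations, add a forward projection formula, and identify the relations for which the identity holds.
- We derive duality and global approximation for wIGW without a ridge.

**Organization.** Section 2 collects the convex analysis, and Section 3 sets up general relations. Section 4 contains the main theorem. Section 5 treats nonlinear relations, Sections 6 and 7 treat duality and computation, and Section 8 lists what remains open. Proofs are in Appendices A–D.

## 2 Variational foundations

All probability spaces are standard Borel. Let $H$ be a separable real Hilbert space, and let $\Gamma_0(H)$ be its proper lower semicontinuous convex functions. For $\Phi\in\Gamma_0(H)$, the point $\operatorname{prox}_\Phi(g)$ is the unique $v$ with $g-v\in\partial\Phi(v)$. We use three published facts.

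- **Moreau [17].** The proximal maps are exactly the 1-Lipschitz gradients of convex functions on $H$. In particular, they form a convex set.
- **Rockafellar [18].** A nonempty subset of $H\times H$ lies in the graph of $\partial\Phi$ for some $\Phi\in\Gamma_0(H)$ if and only if it is cyclically monotone.
- **Kantorovich duality [19, Theorem 5.10(iii)].** If a coupling of $\alpha,\beta\in\mathcal P_2(H)$ maximizes the integral of $\langle\xi,v\rangle$, then $\Phi^*(\xi)+\Phi(v)=\langle\xi,v\rangle$ almost surely for some $\Phi\in\Gamma_0(H)\cap L^1(\beta)$ with $\Phi^*\in L^1(\alpha)$.

For $w\in L^2(\nu;H)$ and $\pi\in\Pi(\mu,\nu)$, define

$$P_\pi w(x):=\int w\,d\pi_x,\qquad \mathcal C(w):=\{P_\pi w:\pi\in\Pi(\mu,\nu)\}\subset L^2(\mu;H).$$

**Lemma 2.1 (Brenier–Strassen in Hilbert space, after [4]).**

1. Let $r\in L^2(\mu;H)$, and let $v=P_\pi w$ maximize $\langle r,\cdot\rangle$ on $\mathcal C(w)$. There is $\Phi\in\Gamma_0(H)$ with $\Phi\circ w\in L^1(\nu)$ such that, for $\mu$-a.e. $x$,
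$$r(x)\in\partial\Phi(v(x)),\qquad \Phi(v(x))=\int\Phi(w)\,d\pi_x.$$
2. The set $\mathcal C(w)$ is convex and weakly compact. The projection of any $g\in L^2(\mu;H)$ onto it equals $\operatorname{prox}_\Phi\circ g$ for some $\Phi\in\Gamma_0(H)$.

*Proof.* See Appendix A.2.

## 3 Weak GW for general relations

A *network* $\mathbb X=(\mathcal X,\mu,U)$ is a probability space with a symmetric kernel $U\in L^2(\mu\otimes\mu)$. We also write $\mathbb Y=(\mathcal Y,\nu,W)$ and $\mathbb Z=(\mathcal Z,\eta,V)$. Unmarked norms of kernels are in $L^2(\mu\otimes\mu)$, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi\otimes\pi)$. Thus $\mathrm{GW}(\mathbb X,\mathbb Y)=\inf_\pi\|U-W\|_\pi$.

**Definition 3.1 (Weak GW and averaging order).** For $\pi\in\Pi(\mu,\nu)$, set

$$W^\pi(x,x'):=\iint W\,d\pi_x\,d\pi_{x'},\qquad \mathcal E(\mathbb Y):=\{W^\pi:\pi\in\Pi(\mu,\nu)\},$$

$$\mathrm{wGW}(\mathbb X,\mathbb Y):=\inf_{F\in\mathcal E(\mathbb Y)}\|U-F\|.$$

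Write $\mathbb Z\preceq\mathbb Y$ if $V=W^\kappa$ for some $\kappa\in\Pi(\eta,\nu)$.

Then $\mathrm{wGW}^2$ is the aggregated cost of [1, Section 3] for the relation $D(\rho,\rho')=\iint W\,d\rho\,d\rho'$. A positive definite $W=k$ gives $D_k^{\rm ip}$. For inner products, $W^\pi(x,x')=\langle m_\pi(x),m_\pi(x')\rangle$. In that case wGW is wIGW, and $\eta\preceq_{\rm cx}\nu$ implies $\mathbb Z\preceq\mathbb Y$.

The kernel $W^\pi$ is the conditional expectation of $W$ given $(x,x')$ under $\pi\otimes\pi$. Hence $W\mapsto W^\pi$ is a linear contraction, and

$$\|F-W\|_\pi^2=\|F-W^\pi\|^2+\|W^\pi-W\|_\pi^2\qquad\text{for all }F\in L^2(\mu\otimes\mu).\tag{3}$$

If couplings are composed by $(\gamma\kappa)_x=\int\kappa_z\,\gamma_x(dz)$, Fubini's theorem gives

$$(W^\kappa)^\gamma=W^{\gamma\kappa}.\tag{4}$$

We measure regularity through the rows $F_x:=F(x,\cdot)$ of a kernel, identifying $L^2(\mu\otimes\mu)$ with $L^2(\mu;L^2(\mu))$.

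**Definition 3.2 (Contractive and proximal kernels).** Let $\mathcal N$ be the set of $K\in L^2(\mu\otimes\mu)$, not necessarily symmetric, such that

$$\|K_{x_1}-K_{x_2}\|_{L^2(\mu)}\le\|U_{x_1}-U_{x_2}\|_{L^2(\mu)}$$

for all $x_1,x_2$ in some set of full measure. Let $\mathcal K$ be the set of $K$ such that $K_x=\operatorname{prox}_\Phi(U_x)$ a.e. for some $\Phi\in\Gamma_0(L^2(\mu))$.

**Lemma 3.3 (Geometry of the kernel sets).** The sets $\mathcal K$ and $\mathcal N$ are closed and convex, and $U\in\mathcal K\subset\mathcal N$. The set $\mathcal E(\mathbb Y)$ is weakly compact and is preserved by $F\mapsto F^\sigma$ for every $\sigma\in\Pi(\mu,\mu)$.

*Proof.* See Appendix A.3.

## 4 Projection with a remainder

We first extend the equality of values. Averaging the target and refining the source have the same cost.

**Proposition 4.1 (Backward and forward projection).** The infimum defining wGW is attained, wGW satisfies the triangle inequality, and

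$$\mathrm{wGW}(\mathbb X,\mathbb Y)=\min_{\mathbb Z\preceq\mathbb Y}\mathrm{GW}(\mathbb X,\mathbb Z)=\min_{\widetilde{\mathbb X}\succeq\mathbb X}\mathrm{GW}(\widetilde{\mathbb X},\mathbb Y).$$

*Proof.* See Appendix B.1.

The remainder rests on two lemmas. For $\sigma\in\Pi(\mu,\mu)$ and $P=P_\sigma$, define

$$(PF)_x:=\int F_y\,\sigma_x(dy),\qquad (FP^*)_x:=P(F_x).$$

Both operations are contractions of $L^2(\mu\otimes\mu)$, and $F^\sigma=PFP^*$. In the notation of Section 2, with $H=L^2(\mu)$ and $\nu=\mu$, we have $\mathcal C(F)=\{P_\sigma F:\sigma\in\Pi(\mu,\mu)\}$. This set contains $F$.

**Lemma 4.2 (The nearest contraction is an average).** For every $F\in L^2(\mu\otimes\mu)$, the projection of $F$ onto $\mathcal N$ belongs to $\mathcal C(F)$.

*Proof.* See Appendix B.2.

An average in one variable need not be symmetric, so it need not be feasible. It nevertheless gives a feasible direction of descent.

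**Lemma 4.3 (Symmetric descent).** Let $F$ be symmetric, and let $K=P_\sigma F$ satisfy $\langle U-K,F-K\rangle\le0$. Set $e=\|F-K\|$. For $t\in[0,1]$, set $P_t=(1-t)I+tP_\sigma$ and $F(t)=P_tFP_t^*$. Then

$$\|F(t)-F\|\le2te,\qquad \|U-F(t)\|^2\le\|U-F\|^2-4te^2+O(t^2).$$

If $F\in\mathcal E(\mathbb Y)$, then $F(t)\in\mathcal E(\mathbb Y)$.

*Proof.* See Appendix B.3.

Two choices of $K$ in this lemma give the two parts of the main theorem.

**Theorem 4.4 (Pythagorean projection).** Let $\mathbb X,\mathbb Y,\mathbb Z$ be networks with $\mathbb Z\preceq\mathbb Y$, and let $\gamma\in\Pi(\mu,\eta)$.

1. There is $K\in\mathcal K$ such that
$$\|U-V\|_\gamma^2\ \ge\ \mathrm{wGW}^2(\mathbb X,\mathbb Y)+\|K-V\|_\gamma^2.\tag{5}$$
2. There is $\widehat V\in\mathcal E(\mathbb Z)\cap\mathcal N$, which in particular lies in $\mathcal E(\mathbb Y)$, such that
$$\|U-V\|_\gamma^2\ \ge\ \|U-\widehat V\|^2+\tfrac12\|\widehat V-V\|_\gamma^2.\tag{6}$$

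*Proof.* See Appendix B.4.

At an optimizer the remainder vanishes. This gives a Brenier–Strassen theorem for arbitrary networks.

**Corollary 4.5 (Structure of all optimizers).** Every coupling $\pi$ attaining wGW has $W^\pi\in\mathcal K$. If $\mathbb Z\preceq\mathbb Y$ and $\|U-V\|_\gamma=\mathrm{wGW}(\mathbb X,\mathbb Y)$, then

$$\|V_{z_1}-V_{z_2}\|_{L^2(\eta)}\le\|U_{x_1}-U_{x_2}\|_{L^2(\mu)}$$

for all $(x_1,z_1),(x_2,z_2)$ in a set of full $\gamma$-measure. If also $z\mapsto V_z$ is injective on a set of full measure, then $\gamma$ is induced by a map.

*Proof.* See Appendix B.5.

When $U$ is a metric, the right side is at most $U(x_1,x_2)$, however rough the target is. For inner products, the row distances are the seminorms of the introduction.

**Corollary 4.6 (Convex order projection with remainder).** Let $\mu\in\mathcal P_2(\mathbb R^{d_x})$, $\nu\in\mathcal P_2(\mathbb R^{d_y})$, $\eta\preceq_{\rm cx}\nu$, and $\gamma\in\Pi(\mu,\eta)$.

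1. Some $T:\mathbb R^{d_x}\to\operatorname{ran}S_\eta$ satisfies (2).
2. Some $m$ with $m_\#\mu\preceq_{\rm cx}\eta$ satisfies $|m(x)-m(x')|_{m_\#\mu}\le|x-x'|_\mu$ on a set of full measure, and
$$\mathcal J(\gamma)\ge\mathcal J(m)+\frac12\iint\big(\langle z,z'\rangle-\langle m(x),m(x')\rangle\big)^2d\gamma\,d\gamma.$$
3. If $\eta$ is a minimizer in (1) and $\gamma$ is optimal for $\mathrm{IGW}(\mu,\eta)$, then $\gamma=(\mathrm{id},T)_\#\mu$.

*Proof.* See Appendix B.5.

The map $T$ is also Lipschitz for the Euclidean norms, because $|\cdot|_\eta$ is a norm on $\operatorname{ran}S_\eta$. Part 3 shows that the conditional mean of an optimal $\gamma$ always has law $\eta$. The discussion after [1, Theorem 6.4] allowed these laws to differ.

**Remark 4.7 (Sharpness).** Let $0<a\le b$ and $c\ge0$. Take $\mu$ uniform on $(\pm a,c)$ and $\eta=\nu$ uniform on $\pm b$, and let $\gamma$ match signs. The feasible means are $\pm s$ with $|s|\le b$, at cost $c^4+(a^2-s^2)^2$. Therefore

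$$\mathcal J(\gamma)-\mathrm{wIGW}^2(\mu,\nu)=(b^2-a^2)^2.$$

Every contraction has $|T(a,c)-T(-a,c)|\le2a^2/b$, so its remainder is at least $b^2(b-a^2/b)^2=(b^2-a^2)^2$. Thus the coefficient one in (2), and hence in (5), cannot be increased. Letting $b\downarrow a$ shows that the quadratic order is optimal. The case $b=a$ shows that the Lipschitz constant cannot be lowered.

For a characteristic kernel, meaning one whose mean embedding is injective, regularity passes to the entire conditional law.

**Corollary 4.8 (Kernel relations).** Let $\mathcal X,\mathcal Y$ be compact metric spaces, let $U$ be continuous, and let $W$ be a continuous characteristic positive definite kernel. Every coupling attaining wGW has a disintegration $x\mapsto\pi_x$ that is weakly continuous on $\operatorname{supp}\mu$.

*Proof.* See Appendix B.5.

## 5 Other relations between conditional laws

For a symmetric relation $D$ on $\mathcal P(\mathcal Y)$, the aggregated cost of [1] with squared loss is

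$$\mathrm{WGW}_D(\mathbb X,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(U(x,x')-D(\pi_x,\pi_{x'})\big)^2d\mu\,d\mu.$$

The analogue of (1) is

$$\mathrm{WGW}_D(\mathbb X,\nu)=\inf_\Lambda\mathrm{GW}^2\big(\mathbb X,(\mathcal P(\mathcal Y),\Lambda,D)\big),\tag{7}$$

where $\Lambda$ ranges over laws on $\mathcal P(\mathcal Y)$ with $\int\rho\,d\Lambda(\rho)=\nu$. When $D$ is the inner product of barycenters, (7) reduces to (1). Indeed, the barycenter map preserves relations and sends these $\Lambda$ onto the laws $\eta\preceq_{\rm cx}\nu$.

**Proposition 5.1 (Characterization).** Let $\mathcal Y$ be finite, and let $D$ be symmetric, bounded, and Borel. Then (7) holds for all $\mathbb X$ and $\nu$ if and only if $D(\rho,\rho')=\iint W\,d\rho\,d\rho'$, where $W(y,y'):=D(\delta_y,\delta_{y'})$.

*Proof.* See Appendix C.1.

For the remaining relations proposed in [1], changing the order does not repair the formula.

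**Proposition 5.2 (Three nonlinear relations).** Let $D$ be maximal covariance, paired with the source inner product. Alternatively, let $D$ be the Wasserstein distance $W_2$ or the maximum mean discrepancy (MMD) of the linear kernel, paired with the source distance. In each case there are finitely supported Euclidean laws with

$$\mathrm{WGW}_D(\mathbb X,\nu)>\mathrm{GW}^2(\mathbb X,\mathbb Y),\qquad W(y,y')=D(\delta_y,\delta_{y'}).$$

Hence $\mathrm{WGW}_D$ is not the squared GW distance to any family containing the target.

*Proof.* See Appendix C.2.

## 6 Duality without a ridge

We return to Euclidean inner products. Let $\mathcal C_\nu=\{m_\pi:\pi\in\Pi(\mu,\nu)\}$, $S_m=\int mm^\top d\mu$, and $M_m=\int x\,m^\top d\mu$. Expanding the square gives $\mathcal J(m)=\|S_\mu\|_F^2+\|S_m\|_F^2-2\|M_m\|_F^2$ [1, Proposition 5.1]. We linearize the last term as in [1, 20]. With $\Psi_A(m):=\|S_m\|_F^2-4\langle A,M_m\rangle_F$,

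$$\|S_\mu\|_F^2+2\|A\|_F^2+\Psi_A(m)=\mathcal J(m)+2\|A-M_m\|_F^2.\tag{8}$$

In [1], the ridge makes the inner minimizer unique after $\|S_m\|_F^2$ has also been linearized. That quartic term is already strictly convex, so we minimize before linearizing it. Set

$$Q_{A,B}u(x):=\inf_z\{u(z)+2z^\top Bz-4z^\top A^\top x\}.$$

**Theorem 6.1 (Attained duality and reconstruction).** For all $\mu,\nu$ with finite second moments,

$$\mathrm{wIGW}^2(\mu,\nu)=\|S_\mu\|_F^2+\min_A\max_{B\succeq0,\,u}\Big\{2\|A\|_F^2-\|B\|_F^2+\int Q_{A,B}u\,d\mu-\int u\,d\nu\Big\},$$

where $u$ ranges over $\Gamma_0(\mathbb R^{d_y})\cap L^1(\nu)$. For every $A$, the function $\Psi_A$ has a unique minimizer on $\mathcal C_\nu$. It has the form

$$m_A(x)=\nabla\varphi_A(A^\top x),$$

where $\varphi_A$ is convex with Lipschitz gradient. The assignment $A\mapsto m_A$ is a bijection from the minimizing matrices onto the optimal mean maps, with inverse $m\mapsto M_m$.

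*Proof.* See Appendix D.1.

## 7 Finite algorithm and complexity

Let $\mu,\nu$ be finitely supported, and set $\mathcal J_\varepsilon(m)=\mathcal J(m)+\varepsilon\|m\|_{L^2(\mu)}^2$. The convergence theorem [1, Theorem 11.3] assumes $\varepsilon>2\lambda_{\max}(S_\mu)$. Since $\|M_m\|_F^2\le\lambda_{\max}(S_\mu)\|m\|_{L^2}^2$, this assumption gives $\mathcal J_\varepsilon(m)\ge\mathcal J_\varepsilon(0)+\|S_m\|_F^2$. For a centered target, the only optimal mean map is then zero.

To handle smaller ridges, we search over $A$. Searching over the concave variables is classical [21] and has been used for GW in low dimension [22]. A spectral truncation in the spirit of [23] bounds the search independently of dimension.

Use eigenbases of $S_\mu$ and $S_\nu$, with eigenvalues in decreasing order. Assume $R^2:=\operatorname{Tr}S_\mu\operatorname{Tr}S_\nu>0$. For an integer $k\ge1$, put $q=\min\{d_x,d_y,k\}$ and $h=R/(k\sqrt q)$. Let $\mathcal G_k$ consist of the matrices $hN$, where $N$ has integer entries, vanishes outside $\{i,j\le k\}$, and satisfies $\sum|N_{ij}|\le qk$.

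**Theorem 7.1 (Global approximation).** Let $\varepsilon\ge0$. For each $A\in\mathcal G_k$, minimize the convex function $\pi\mapsto\Psi_A(m_\pi)+\varepsilon\|m_\pi\|_{L^2}^2$ to accuracy $\tau$. Among these couplings, let $\widehat\pi$ have the least value of $\mathcal J_\varepsilon$. Then $|\mathcal G_k|\le8^{qk}\le8^{k^2}$ and

$$\mathcal J_\varepsilon(m_{\widehat\pi})\le\min_{\mathcal C_\nu}\mathcal J_\varepsilon+\frac{6R^2}{k}+\tau.$$

*Proof.* See Appendix D.2.

Below the ridge threshold of [1], polynomial dependence on $k$ is unlikely. The obstruction is norm maximization over a zonotope, a classical hard problem [24].

**Proposition 7.2 (Hardness below the threshold).** Fix a rational $\theta\in[0,1)$ and let $\varepsilon=2\theta\lambda_{\max}(S_\mu)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $\min_{\mathcal C_\nu}\mathcal J_\varepsilon$ within $R^2/k$ in time polynomial in $k$ and the size of the rational input. This holds even for two-point sources on the line.

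*Proof.* See Appendix D.3.

## 8 Conclusion

The convex order formula for wIGW follows from a Pythagorean inequality that holds for all symmetric square-integrable relations. The excess cost of a coupling bounds its squared distance from a contraction, with optimal constant. The contraction depends on the coupling, so the inequality does not assert uniqueness of the projection. We have not determined the best constant in (6) or the optimal dependence on $k$ in Theorem 7.1.

## Appendix A. Analytic foundations

### A.1 Compactness of couplings

Fix Polish topologies. By Prokhorov's theorem, every sequence in $\Pi(\mu,\nu)$ has a subsequence $\pi_n$ converging weakly to some $\pi\in\Pi(\mu,\nu)$. Along it,

$$\int f(x)g(y)\,d\pi_n\to\int f(x)g(y)\,d\pi\qquad(f\in L^2(\mu),\ g\in L^2(\nu)).\tag{9}$$

Indeed, this holds for bounded continuous $f,g$, which are dense, and all these bilinear forms have norm at most one. By the Eberlein–Šmulian theorem, we may check weak compactness in Hilbert spaces along sequences.

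### A.2 Proof of Lemma 2.1

*Part 1.* The coupling $\pi$ maximizes $\int\langle r(x),w(y)\rangle\,d\pi$. Every coupling of $r_\#\mu$ and $w_\#\nu$ lifts to $\Pi(\mu,\nu)$, by disintegrating $\mu$ over $r$ and $\nu$ over $w$. Hence $(r,w)_\#\pi$ is optimal between its marginals. Kantorovich duality gives $\Phi$ with

$$\Phi^*(r(x))+\Phi(w(y))=\langle r(x),w(y)\rangle\qquad\pi\text{-a.e.}$$

Integrate against $\pi_x$, then apply the Fenchel–Young and Jensen inequalities:

$$\int\Phi(w)\,d\pi_x=\langle r(x),v(x)\rangle-\Phi^*(r(x))\le\Phi(v(x))\le\int\Phi(w)\,d\pi_x.$$

Equality holds throughout, which proves both assertions.

*Part 2.* The map $\pi\mapsto P_\pi w$ is affine and has bounded image. By (9), $P_{\pi_n}w$ converges to $P_\pi w$ against each function $f(x)h$ with $f\in L^2(\mu)$ and $h\in H$. These functions span a dense subspace. Thus $\mathcal C(w)$ is convex and weakly compact.

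The projection $v$ of $g$ maximizes $\langle g-v,\cdot\rangle$ on $\mathcal C(w)$. Part 1 gives $g(x)-v(x)\in\partial\Phi(v(x))$, that is, $v(x)=\operatorname{prox}_\Phi(g(x))$. ∎

### A.3 Proof of Lemma 3.3

Taking $\Phi=0$ gives $U\in\mathcal K$. Moreau's theorem gives $\mathcal K\subset\mathcal N$ and the convexity of $\mathcal K$. The triangle inequality gives the convexity of $\mathcal N$.

If $K^n\to K$ in norm, a subsequence satisfies $K^n_x\to K_x$ on a set of full measure. The inequalities defining $\mathcal N$ pass to the limit. If all $K^n$ lie in $\mathcal K$, the sets $\{(K^n_x,U_x-K^n_x)\}$ are cyclically monotone, with $x$ ranging over a common set of full measure. This property also passes to the limit, so Rockafellar's theorem gives $K\in\mathcal K$.

If $\pi_n\to\pi$ weakly, then $\pi_n\otimes\pi_n\to\pi\otimes\pi$ weakly. Applying (9) to these couplings of $\mu\otimes\mu$ and $\nu\otimes\nu$ gives $W^{\pi_n}\rightharpoonup W^\pi$. Hence $\mathcal E(\mathbb Y)$ is weakly compact. Its invariance follows from (4). ∎

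## Appendix B. Projection and remainder

### B.1 Proof of Proposition 4.1

Attainment follows from Lemma 3.3 and weak lower semicontinuity of the norm. Equation (3) gives $\mathrm{wGW}\le\mathrm{GW}$. For any network $\mathbb Z$ and any $\gamma\in\Pi(\mu,\eta)$, $\kappa\in\Pi(\eta,\nu)$, equation (4) gives

$$\|U-W^{\gamma\kappa}\|\le\|U-V^\gamma\|+\|(V-W^\kappa)^\gamma\|\le\|U-V^\gamma\|+\|V-W^\kappa\|_{L^2(\eta\otimes\eta)}.$$

This proves the triangle inequality. Since wGW vanishes on ordered pairs, both projection values are at least $\mathrm{wGW}(\mathbb X,\mathbb Y)$.

Let $\pi$ be optimal. The network $(\mathcal X,\mu,W^\pi)$ lies below $\mathbb Y$, and the diagonal coupling shows that it attains the backward minimum.

For the forward minimum, equip $(\mathcal X\times\mathcal Y,\pi)$ with the kernel

$$\widetilde U\big((x,y),(x',y')\big)=W(y,y')+U(x,x')-W^\pi(x,x').$$

Its conditional expectation given $(x,x')$ is $U$, so this network lies above $\mathbb X$. Coupling $(x,y)$ with $y$ has distortion $\|U-W^\pi\|$. ∎

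### B.2 Proof of Lemma 4.2

Let $K$ be the projection of $F$ onto $\mathcal N$, and let $K'$ be the projection of $K$ onto $\mathcal C(F)$. Lemma 2.1 gives $K'_x=\operatorname{prox}_\Phi(K_x)$. Proximal maps are 1-Lipschitz, so $K'\in\mathcal N$. Because $\mathcal C(F)$ is convex and contains $F$,

$$\|F-K\|^2\ge\|F-K'\|^2+\|K'-K\|^2.$$

Minimality of $K$ gives $\|F-K'\|\ge\|F-K\|$. Hence $K=K'\in\mathcal C(F)$. ∎

### B.3 Proof of Lemma 4.3

Put $N=F-K$, and let $N^\top(x,x')=N(x',x)$. Then $F-P_tF=tN$. Transposing and using the symmetry of $F$ gives $F-FP_t^*=tN^\top$. Therefore

$$F-F(t)=(F-P_tF)+P_t(F-FP_t^*)=tN+tP_tN^\top.$$

This proves $\|F(t)-F\|\le2te$. It also shows that $F-F(t)=t(N+N^\top)+O(t^2)$ in norm. Since $U-F$ is symmetric,

$$\|U-F(t)\|^2=\|U-F\|^2+4t\langle U-F,N\rangle+O(t^2).$$

By hypothesis, $\langle U-F,N\rangle=\langle U-K,N\rangle-e^2\le-e^2$.

Finally, $P_t$ is the operator of a mixture of $\sigma$ and the diagonal coupling. The last assertion therefore follows from Lemma 3.3. ∎

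### B.4 Proof of Theorem 4.4

Set $G:=V^\gamma$. By (4), $G\in\mathcal E(\mathbb Z)\subset\mathcal E(\mathbb Y)$. We first prove both inequalities for $G$. Fix $\theta\in(0,1)$.

*Cost minus remainder.* Let $\Delta(F)=\operatorname{dist}(F,\mathcal K)$, and define

$$\phi(F):=\|U-F\|^2-\theta\Delta(F)^2=\sup_{K\in\mathcal K}\big\{\|U-F\|^2-\theta\|F-K\|^2\big\}.$$

Each function in braces is continuous and convex, since its quadratic part is $(1-\theta)\|F\|^2$. Thus $\phi$ is weakly lower semicontinuous and has a minimizer $F$ on $\mathcal E(\mathbb Y)$.

Let $K$ be the projection of $U$ onto $\mathcal C(F)$, and put $e=\|F-K\|$. Lemma 2.1 gives $K\in\mathcal K$, so $\Delta(F)\le e$. Since $F\in\mathcal C(F)$, we have $\langle U-K,F-K\rangle\le0$, and Lemma 4.3 applies. The function $\Delta$ is 1-Lipschitz, so

$$\Delta(F(t))^2\ge\Delta(F)^2-2\Delta(F)\|F(t)-F\|\ge\Delta(F)^2-4te^2.$$

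Consequently,

$$\phi(F(t))\le\phi(F)-4(1-\theta)te^2+O(t^2).$$

Minimality forces $e=0$, and hence $\Delta(F)=0$. It follows that

$$\phi(G)\ge\phi(F)=\|U-F\|^2\ge\mathrm{wGW}^2(\mathbb X,\mathbb Y).$$

Let $\theta\uparrow1$, and let $K^G$ be the projection of $G$ onto $\mathcal K$. We obtain

$$\|U-G\|^2\ge\mathrm{wGW}^2(\mathbb X,\mathbb Y)+\|K^G-G\|^2.\tag{10}$$

*A feasible contraction.* Again fix $\theta\in(0,1)$. Let $s(F)=\|F-G\|$ and $d(F)=\operatorname{dist}(F,\mathcal N)$, and define

$$\psi(F):=\|U-F\|^2+\theta\Big(\tfrac12s(F)^2+2s(F)d(F)\Big).$$

The functions $s$ and $d$ are nonnegative, convex, and continuous. They are therefore weakly lower semicontinuous, and so is their product. Let $F$ minimize $\psi$ on $\mathcal E(\mathbb Z)$, and write $s=s(F)$ and $d=d(F)$.

Now let $K$ be the projection of $F$ onto $\mathcal N$. Lemma 4.2 gives $K=P_\sigma F$ for some $\sigma$. Since $U\in\mathcal N$, we have $\langle U-K,F-K\rangle\le0$. Thus Lemma 4.3 applies with $e=d$.

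The rows of $KP_t^*$ are $P_t(K_x)$, and $P_t$ is a contraction of $L^2(\mu)$. Hence $KP_t^*\in\mathcal N$, and

$$d(F(t))\le\|(P_tF-K)P_t^*\|\le(1-t)d,\qquad s(F(t))\le s+2td.$$

Moreover,

$$\tfrac12(s+2td)^2+2(s+2td)(1-t)d=\tfrac12s^2+2sd+4td^2+O(t^2).$$

Therefore $\psi(F(t))\le\psi(F)-4(1-\theta)td^2+O(t^2)$. Minimality forces $d=0$, so $F\in\mathcal N$. The inequality $\psi(F)\le\psi(G)$ now reads

$$\|U-F\|^2+\tfrac\theta2\|F-G\|^2\le\|U-G\|^2.$$

The set $\mathcal E(\mathbb Z)\cap\mathcal N$ is weakly compact. Along a sequence $\theta\uparrow1$, these minimizers converge weakly to some $\widehat V$ in that set. Lower semicontinuity gives

$$\|U-G\|^2\ge\|U-\widehat V\|^2+\tfrac12\|\widehat V-G\|^2.\tag{11}$$

*Return to the coupling.* By (3), every $F\in L^2(\mu\otimes\mu)$ satisfies

$$\|F-V\|_\gamma^2=\|F-G\|^2+\|G-V\|_\gamma^2.$$

Add $\|G-V\|_\gamma^2$ to both sides of (10) and (11), and apply this identity to $U$, $K^G$, and $\widehat V$. This yields (5) and (6). ∎

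### B.5 Proofs of Corollaries 4.5, 4.6, and 4.8

*Corollary 4.5.* At an optimal pair $(\mathbb Z,\gamma)$, inequality (5) gives $V(z,z')=K(x,x')$ almost everywhere for $\gamma\otimes\gamma$, with $K\in\mathcal K$. Taking $\mathbb Z=(\mathcal X,\mu,W^\pi)$ and the diagonal coupling proves the first assertion.

In general, Fubini's theorem gives a Borel set of full $\gamma$-measure on which $V_z=K_x$ as elements of $L^2(\gamma)$ and $K_x=\operatorname{prox}_\Phi(U_x)$. The row inequality holds on this set. Under the injectivity assumption, after removing a null set, it contains at most one $z$ over each $x$. Thus $\gamma_x$ is a Dirac mass for almost every $x$. ∎

*Corollary 4.6.* Apply Theorem 4.4 to the inner-product networks. Here $U_x=\langle x,\cdot\rangle$ is defined for every $x$, and $\|U_x-U_{x'}\|_{L^2(\mu)}=|x-x'|_\mu$.

Put $E=\operatorname{ran}S_\eta$, so that $\eta(E)=1$. For $z\in E$, let $j(z)\in L^2(\gamma)$ be the function $(x',z')\mapsto\langle z,z'\rangle$. Then $j$ is a linear isometry from $(E,|\cdot|_\eta)$ onto a finite-dimensional subspace. Let $p$ be the orthogonal projection onto that subspace. Regard $L^2(\mu)$ as a subspace of $L^2(\gamma)$, take $\Phi$ associated with the kernel in (5), and set

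$$T(x):=j^{-1}p\big(\operatorname{prox}_\Phi(U_x)\big).$$

This map is a contraction. Also,

$$\int|z-T(x)|_\eta^2\,d\gamma\le\int\|j(z)-K_x\|_{L^2(\gamma)}^2\,d\gamma=\|K-V\|_\gamma^2.$$

This proves part 1. At an optimizer the left side vanishes, and both $z$ and $T(x)$ lie in $E$. This proves part 3.

For part 2, write $\widehat V=V^{\gamma'}$ with $\gamma'\in\Pi(\mu,\eta)$, and take $m=m_{\gamma'}$. Jensen's inequality gives $m_\#\mu\preceq_{\rm cx}\eta$. The row distances of $\widehat V$ are $|m(x)-m(x')|_{m_\#\mu}$, so the claims follow from $\widehat V\in\mathcal N$ and (6). ∎

*Corollary 4.8.* Let $\beta$ be the mean embedding of $\mathcal P(\mathcal Y)$ into the separable reproducing kernel Hilbert space of $W$. It is continuous and injective. Put $m(x)=\beta(\pi_x)$, and let $E$ be the closed span of $\operatorname{supp}m_\#\mu$. The compact set $\beta^{-1}(E)$ contains almost every $\pi_x$.

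On this set, define $\iota(\rho)=\langle\beta(\rho),m(\cdot)\rangle\in L^2(\mu)$. This map is continuous. It is injective because a vector in $E$ orthogonal to almost every $m(x')$ is zero. Its inverse is therefore uniformly continuous.

By Corollary 4.5, $x\mapsto\iota(\pi_x)=W^\pi_x$ is uniformly continuous on a set of full measure. Hence so is $x\mapsto\pi_x$, and it extends continuously to $\operatorname{supp}\mu$. ∎

## Appendix C. Nonlinear relations

### C.1 Proof of Proposition 5.1

Write $D_W(\rho,\rho')=\iint W\,d\rho\,d\rho'$.

*Sufficiency.* If $D=D_W$, the coupling $\Lambda(d\rho)\rho(dy)$ shows that $(\mathcal P(\mathcal Y),\Lambda,D)\preceq\mathbb Y$. By Proposition 4.1, the right side of (7) is at least the left. Taking $\Lambda$ to be the law of $\pi_x$ under $\mu$ gives the reverse inequality.

*Necessity.* For a one-point source with $U=a$, equation (7) gives

$$(a-D(\nu,\nu))^2\le\iint(a-D)^2\,d\Lambda\,d\Lambda$$

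whenever $\Lambda$ has mean $\nu$. Letting $a\to\pm\infty$ yields $D(\nu,\nu)=\iint D\,d\Lambda\,d\Lambda$. Choosing $\Lambda$ supported on Dirac masses shows that $D=D_W$ on the diagonal.

Now take $\Lambda=\frac12(\delta_\rho+\delta_{\rho'})$. Then

$$4D_W\Big(\tfrac{\rho+\rho'}2,\tfrac{\rho+\rho'}2\Big)=D_W(\rho,\rho)+D_W(\rho',\rho')+2D(\rho,\rho').$$

Expanding the left side gives $D(\rho,\rho')=D_W(\rho,\rho')$. ∎

### C.2 Proof of Proposition 5.2

Let $\nu$ be uniform on the four points $(\pm\frac12,\pm\frac12)$.

*Maximal covariance.* Here $D(\rho,\rho')=\max_{\omega\in\Pi(\rho,\rho')}\int\langle y,y'\rangle\,d\omega$. For $\mu=\delta_0$, the weak cost is $D(\nu,\nu)^2=\frac14$. The ordinary cost is $\|S_\nu\|_F^2=\frac18$.

*The two distances.* Let $\mu$ be uniform on two points at distance $3$. The conditional laws are $\rho$ and $2\nu-\rho$, where $\rho\le2\nu$. The function $\rho\mapsto W_2^2(\rho,2\nu-\rho)$ is convex. The extreme choices of $\rho$ are uniform on two vertices, and any two vertices can be matched to the other two along sides of the square. Hence $W_2(\rho,2\nu-\rho)\le1$.

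The linear MMD is the distance between the means, so it is also at most $1$. Both weak costs are therefore at least $\frac12(3-1)^2=2$. Sending the two source points to opposite sides of the square has ordinary cost

$$\tfrac14\big(1+4+(3-\sqrt2)^2\big)=4-\tfrac32\sqrt2<2.\qquad\blacksquare$$

## Appendix D. Duality and algorithmic guarantees

### D.1 Proof of Theorem 6.1

*Strict convexity.* For $m,v\in L^2(\mu;\mathbb R^{d_y})$, we have $\frac12(S_{m+v}+S_{m-v})=S_m+S_v$. Both matrices on the right are positive semidefinite, so

$$\tfrac12\big(\|S_{m+v}\|_F^2+\|S_{m-v}\|_F^2\big)\ge\|S_m+S_v\|_F^2\ge\|S_m\|_F^2+\|S_v\|_F^2.$$

Thus the continuous function $\Psi_A$ is strictly convex. By Lemma 2.1, $\mathcal C_\nu$ is convex and weakly compact, so $\Psi_A$ has a unique minimizer $m_A$ there.

*The outer problem.* The right side of (8) has minimum $\mathrm{wIGW}^2(\mu,\nu)$ over $(A,m)$. It is attained exactly when $m$ is optimal and $A=M_m$. Together with uniqueness of $m_A$, this proves the bijection. For the dual formula, it remains to identify $\min\Psi_A$.

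*Weak duality.* Let $m=m_\pi$. For admissible $B$ and $u$, Jensen's inequality gives

$$Q_{A,B}u(x)\le\int u\,d\pi_x+2m(x)^\top Bm(x)-4m(x)^\top A^\top x.\tag{12}$$

The left side is upper semicontinuous and the right side is integrable. Hence $\int Q_{A,B}u\,d\mu$ is defined in $[-\infty,\infty)$. Integration gives

$$-\|B\|_F^2+\int Q_{A,B}u\,d\mu-\int u\,d\nu\le\Psi_A(m)-\|B-S_m\|_F^2.\tag{13}$$

*Attainment.* Take $m=m_A=m_\pi$ and $B=S_m$. The negative gradient of $\Psi_A$ at $m$ is $r(x)=4(A^\top x-Bm(x))$. Thus $m$ maximizes $\langle r,\cdot\rangle$ on $\mathcal C_\nu$. Lemma 2.1 gives an admissible $u$ with

$$r(x)\in\partial u(m(x)),\qquad u(m(x))=\int u\,d\pi_x.$$

The first relation says that $m(x)$ attains the infimum defining $Q_{A,B}u(x)$. The second then makes (12) and (13) equalities. So the left side of (13) has maximum $\min\Psi_A$.

*The form of the map.* We have $m(x)\in\operatorname{ran}B$ almost everywhere. Define $f(z)=\frac14u(z)+\frac12z^\top Bz$ on $\operatorname{ran}B$, and $f=+\infty$ elsewhere. This function is proper, lower semicontinuous, and strongly convex, and $A^\top x\in\partial f(m(x))$. Its conjugate $\varphi_A=f^*$ has Lipschitz gradient, and $m(x)=\nabla\varphi_A(A^\top x)$. ∎

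### D.2 Proof of Theorem 7.1

*Size of the grid.* There are at most $qk$ permitted entries. Counting signs and absolute values gives $|\mathcal G_k|\le2^{qk}\binom{2qk}{qk}\le8^{qk}$.

*Covering property.* Let $m^\star$ minimize $\mathcal J_\varepsilon$, and put $M=M_{m^\star}$. Then $M=\int xy^\top d\pi$ for some $\pi\in\Pi(\mu,\nu)$, so $|a^\top Mb|\le|a|_\mu|b|_\nu$ for all $a,b$. Hence

$$M_{ij}=\sqrt{\lambda_i\omega_j}\,C_{ij},\qquad \|C\|_{\rm op}\le1,$$

where $\lambda_i$ and $\omega_j$ are the eigenvalues of $S_\mu$ and $S_\nu$.

For $i>k$ we have $\lambda_i\le\operatorname{Tr}S_\mu/k$, and each column of $C$ has norm at most one. The rows with $i>k$ therefore contribute at most $R^2/k$ to $\|M\|_F^2$. The same bound holds for the columns with $j>k$.

The remaining block of $C$ has Frobenius norm at most $\sqrt q$. By Cauchy–Schwarz, $\sum_{i,j\le k}|M_{ij}|\le R\sqrt q=hqk$. Round these entries toward zero to multiples of $h$, and discard the others. This gives $A\in\mathcal G_k$ with

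$$\|A-M\|_F^2\le\frac{2R^2}k+qkh^2=\frac{3R^2}k.$$

*Objective error.* Let $m$ be the mean map computed for this $A$. By (8),

$$\mathcal J_\varepsilon(m)\le\mathcal J_\varepsilon(m)+2\|A-M_m\|_F^2\le\mathcal J_\varepsilon(m^\star)+2\|A-M\|_F^2+\tau.$$

The returned coupling is at least as good. ∎

### D.3 Proof of Proposition 7.2

We reduce from unweighted Max-Cut, which is NP-hard [25]. Take a graph with $n$ vertices, $L\ge1$ edges, and maximum cut $c$. Orient its edges, and let $g_v\in\mathbb R^L$ be the signed incidence vector of vertex $v$. Let $a$ be the least positive integer with $b:=(1-\theta)a^2\ge8L$. Set

$$\mu=\tfrac12(\delta_a+\delta_{-a}),\qquad \nu=\frac1{2n}\sum_v(\delta_{ng_v}+\delta_{-ng_v}).$$

Then $\varepsilon=2\theta a^2$ and $R^2=2nLa^2$.

Every coupling has $\pi_{\pm a}=(1\pm f)\nu$ with $|f|\le1$. Its means are $\pm z$, where $z=\sum_vt_vg_v$ and $t_v=\frac12(f(ng_v)-f(-ng_v))\in[-1,1]$. Conversely, every $t\in[-1,1]^n$ gives feasible means of this form through

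$$\pi_{\pm a}=\frac1{2n}\sum_v\big((1\pm t_v)\delta_{ng_v}+(1\mp t_v)\delta_{-ng_v}\big).$$

The quantity $s=|z|^2$ is the sum of $(t_u-t_v)^2$ over the edges. By convexity, its maximum on the cube is $4c\le b/2$. The objective is

$$(a^2-s)^2+2\theta a^2s=a^4-b^2+(b-s)^2,$$

so its minimum is $a^4-b^2+(b-4c)^2$.

Distinct integers $c\in[0,L]$ give values at least $4b$ apart. For $k=\lceil2nL/(1-\theta)\rceil$, the permitted error $R^2/k$ is at most $b$. An approximation therefore determines $c$. Both $k$ and the instance size are polynomial in the size of the graph. ∎
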